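# Product Neurons and the Five Algebras of One-Hidden-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We determine when the product of two one-hidden-layer networks is exactly a network with the same activation function. The activation is assumed to have locally bounded variation, polynomial growth, and at most finitely many polynomial pieces. The networks in one variable then form an algebra in exactly five cases: they are the networks of the Heaviside function, of the box, of the cosine, of the Gaussian, or of the squashing function* $\max(0,1-e^{-x})$. *No continuity is assumed, and the number of neurons in a product is not bounded. In particular, apart from step functions, the Gaussians are the only even bell-shaped functions of this class which have a product formula.*

**Keywords**—Feedforward neural networks, Product neurons, Bell-shaped functions, Squashing functions, Gaussian product formula, Functional equations.

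## 1. INTRODUCTION

The product of two Gaussians is a Gaussian, and the product of two cosines is a sum of two cosines. The corresponding networks therefore form algebras, to which the Stone–Weierstrass theorem applies. Several of the first proofs of universal approximation rest on identities of this kind (Hornik, Stinchcombe, & White, 1989; Hartman, Keeler, & Kowalski, 1990; Cotter, 1990). The Gaussian identity also underlies the use of Gaussian bases in quantum chemistry (Boys, 1950).

Cardaliaguet and Euvrard (1992) gave explicit approximation formulas for an arbitrary bell-shaped function. Several of their constructions are immediate with "product" neurons and difficult without them. Their first two examples of bell-shaped functions are the characteristic function of an interval and the Gaussian, the latter presented through the algebra of Meyer (1990). In one variable, both make the product neuron unnecessary, since a product of two neurons is a finite combination of neurons. We ask which other functions have this property.

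Earlier results concern either approximate products or equations of a more special form. Four smooth neurons can approximate a product (Lin, Tegmark, & Rolnick, 2017), and uniform closures of network spaces are algebras for large classes of activations (van Nuland, 2023). Doron-Arad and Mossel (2026) study exact formulas for $xy$ with polynomial and power activations. The normal law is the only location and scale family which is an exponential family (Dynkin, 1951; Ferguson, 1962). That theorem is about logarithms of densities, so it does not reach product formulas with several terms. Theta functions have been characterized by formulas with several terms (Bonk, 1995; Illarionov, 2017), but in these the variables are separated. In our equation, the unknown function appears on both sides, and its arguments are unknown too. We know of no earlier classification, even for analytic activations.

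We show that, under mild assumptions, there are five algebras. The two which come from bell-shaped functions are those of the two examples above. Exactly one comes from a continuous squashing function. The proofs are in the Appendix.

## 2. NETWORK ALGEBRAS: DEFINITION AND EXAMPLES

### 2.1. Definitions

Functions which agree almost everywhere are identified. For $\sigma:\mathbf R\to\mathbf R$, we denote by $\mathcal N(\sigma)$ the space of *networks*
$$c_0+\sum_{k=1}^N c_k\,\sigma(\lambda_kx+t_k),$$
where $N$ is arbitrary, the weights are real, and $\lambda_k\ne0$. This space is an *algebra* if it is closed under pointwise multiplication.

DEFINITION. *The function $\sigma$ is admissible if*

*(i) it has bounded variation on bounded intervals, and $|\sigma|$ is bounded by a polynomial;*

*(ii) there are at most finitely many maximal open intervals on which it is a polynomial.*

A *bell-shaped* function is a nonzero, bounded, integrable function which is nondecreasing up to some point and nonincreasing after it. A *squashing* function is bounded, nondecreasing and nonconstant. Both kinds always satisfy (i). The hyperbolic tangent, ReLU, ELU, GELU, softplus and the sine are admissible. So is a squashing function with a dense set of jumps.

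### 2.2. Examples

1. *The Heaviside function $H$.* The space $\mathcal N(H)$ is the algebra of step functions. Step functions always have finitely many jumps in this paper.

2. *The box $\chi=\mathbf 1_{[-1,1]}$.* We obtain the step functions which have the same value at $-\infty$ and $+\infty$.

3. *The cosine.* We obtain the real trigonometric sums, with arbitrary real frequencies.

4. *The Gaussian $\gamma(x)=e^{-x^2}$.* Completing the square shows that $\mathcal N(\gamma)$ is an algebra.

5. *The exponential squashing function $E(x)=\max(0,1-e^{-x})$.* The space $\mathcal N(E)$ is the algebra of bounded continuous functions with finitely many pieces, each a sum of real exponentials.

   To see this, take such a function. The difference of the two pieces meeting at $z$ vanishes at $z$, so it is a combination of functions $1-e^{-\lambda(x-z)}$. Subtracting neurons $E(\lambda(x-z))$ thus removes every breakpoint. What remains is a bounded sum of real exponentials on $\mathbf R$, hence a constant. For instance, if $a,b>0$, $z\le0$ and $\theta=e^{az}$, then
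$$E(a(x-z))\,E(bx)=E(bx)+\theta E(ax)-\theta E((a+b)x).$$

## 3. THE CLASSIFICATION

### 3.1. The General Case

THEOREM 1. *Let $\sigma$ be admissible and nonconstant. Then $\mathcal N(\sigma)$ is an algebra if and only if it is one of*
$$\mathcal N(H),\qquad \mathcal N(\chi),\qquad \mathcal N(\cos),\qquad \mathcal N(\gamma),\qquad \mathcal N(E).$$

Thus, if product neurons can always be eliminated, then $\sigma$ and one of the five examples are finite networks of each other.

*Notes.*

(a) It is not enough that almost all products be networks. For $\sigma(x)=(1+x)/(1+x^2)$, the networks are the bounded real rational functions with simple poles. They include $\sigma(x)\sigma(\lambda x+t)$ whenever $(\lambda,t)\neq(\pm1,0)$, but they do not include $\sigma^2$.

(b) A growth condition is needed, since $e^x$ and $e^{x^2}$ also give algebras.

### 3.2. The Case of Bell-Shaped and Squashing Functions

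THEOREM 2. *Let $\sigma$ satisfy (ii), and suppose that $\mathcal N(\sigma)$ is an algebra.*

*(a) If $\sigma$ is a squashing function, this algebra is $\mathcal N(H)$ or $\mathcal N(E)$. In particular, $\sigma$ is not $C^1$.*

*(b) If $\sigma$ is bell-shaped, this algebra is $\mathcal N(\chi)$ or $\mathcal N(\gamma)$.*

*(c) If $\sigma$ is bell-shaped, even, and not a step function, then $\sigma(x)=ce^{-ax^2}$ with $a,c>0$.*

Evenness cannot be dropped from (c). The bell-shaped function $b(x)=\gamma(x)+2\gamma(x-1)$ generates $\mathcal N(\gamma)$, because $2b(1-x)-b(x)=3\gamma(x)$.

### 3.3. Method of Proof

The weights of a product are not given as regular functions of the weights of its factors. We first show that they can be recovered locally from correlations of $\sigma$ with itself. Such correlations are smoother than $\sigma$, and averaging the product formula passes this gain back to $\sigma$.

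Once $\sigma$ is smooth off a finite set, a dimension count gives a linear differential equation for each of its pieces. Multiplying two generic neurons takes the tensor product of the solution spaces, while adding neurons only takes their sum. Comparing the two shows that the pieces are sums of exponentials of polynomials. These polynomials turn out to have degree at most two, and the remaining cases are separated by using transcendental weights.

## 4. CASE OF SEVERAL VARIABLES

Theorem 1 also settles the question for two usual architectures.

THEOREM 3. *Let $\sigma$ be admissible and nonconstant, and let $p\ge2$. The networks $c_0+\sum c_k\sigma(w_k\cdot x+t_k)$ on $\mathbf R^p$ form an algebra if and only if $\sigma$ is a trigonometric sum.*

THEOREM 4. *Let $p\ge3$, and let $b$ be an even bell-shaped function satisfying (ii), with $b(|x|)$ integrable on $\mathbf R^p$. The networks $\sum c_k\,b(\lambda_k|x-a_k|)$, $\lambda_k>0$, are closed under multiplication if and only if $b$ is a Gaussian.*

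For $p=3$, this is a converse of the product formula used by Boys (1950).

## 5. CONCLUSION

Among admissible activations, exact multiplication in one variable is confined to five network spaces. Only the Gaussian and trigonometric ones consist of differentiable functions.

We have not removed condition (ii). It excludes splines with infinitely many knots and functions such as the Cantor staircase, and we do not know whether these can give further algebras. The classification without a growth condition, and Theorem 4 in the plane, are also left open.

## APPENDIX

*Notations.* Let $G$ be the group of maps $g(x)=\lambda x+t$ with $\lambda\neq0$, viewed as an open subset of the $(\lambda,t)$-plane. Let $G^+$ be the subgroup where $\lambda>0$. We write $f_g=f\circ g$.

Section 2.2 proves the "if" part of Theorem 1. Until the end of the proof of that theorem, $\sigma$ is admissible and nonconstant, and $\mathcal N(\sigma)$ is an algebra. We begin with six lemmas.

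LEMMA 1. *Every nonempty open subset of $G^+$ contains an open disc $U$ on which*
$$\sigma\,\sigma_g=c_0(g)+\sum_{k=1}^N c_k(g)\,\sigma_{h_k(g)}.\tag{1}$$
*Here $N$ is fixed, and $c_k(g)\in\mathbf R$ and $h_k(g)\in G$ are $C^\infty$ functions of finitely many integrals $F_\varphi(g)=\int\sigma\sigma_g\varphi$, with $\varphi\in C_c^\infty(\mathbf R)$. Moreover, the $c_k$ and the coefficients of the $h_k$ are locally differences of convex functions of $g$.*

*Proof.* Let $\Theta(w)$ be the network with weights $w\in\mathbf R^{N+1}\times G^N$. The moments $e_j(w)=\int\Theta(w)\,x^je^{-x^2}dx$ determine $\Theta(w)$. They are analytic in $w$, as one sees by changing variables in each neuron and using the growth condition.

Call an analytic submanifold of the weight space *good* if the $de_j$ span its cotangent space at every point. We claim that, for every analytic submanifold $M$, the set $\Theta(M)$ is a countable union of images of good submanifolds.

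We use induction on $\dim M$, and may suppose that $M$ is a connected chart. Let $r$ be the maximal rank of the family $(de_j)$ on $M$. If $r=0$, then $\Theta(M)$ is a point. Otherwise, take an $r\times r$ minor $\Delta\not\equiv0$. Near a point where $\Delta\ne0$, the corresponding $r$ moments are part of a coordinate system, and all the moments depend on these $r$ coordinates only. Hence $\Theta$ has the same image on a coordinate box as on a good $r$-dimensional slice. By analyticity, the set $\{\Delta=0\}$ is covered by the countably many hypersurfaces $\{\partial^\alpha\Delta=0,\ d\partial^\alpha\Delta\ne0\}$. The induction hypothesis applies to these, and the claim follows.

Since $C_c^\infty$ is dense in the Schwartz space, a good submanifold has local coordinates of the form $\int\Theta(w)\varphi$, with $\varphi\in C_c^\infty$. Thus $\mathcal N(\sigma)$ is a countable union of sets $\Theta(B)$, each $B$ being compact in such a chart. The sets $\{g:\sigma\sigma_g\in\Theta(B)\}$ are closed, because $\Theta$ and $g\mapsto\sigma\sigma_g$ are continuous into $L^1_{\rm loc}$. By Baire's theorem, one of them contains a disc of the given open set. Inverting the chart gives (1).

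For the last assertion, put $A(s)=\int_s^\infty\sigma\varphi$. Writing $\sigma$ as a superposition of Heaviside functions gives, locally in $g$,
$$F_\varphi(g)=\text{const}+\int A\Big(\frac{v-t}{\lambda}\Big)\,d\sigma(v),$$
where the integral is over a bounded interval. As $A'$ has bounded variation, $A$ is a difference of two convex Lipschitz functions. Each of these, composed with $(v-t)/\lambda$, becomes locally convex in $g$ after adding $C|g|^2$, with $C$ independent of $v$. So $F_\varphi$ is locally a difference of convex functions. A smooth function of finitely many such functions is again one (P. Hartman, 1959). ∎

We use two properties of a difference $u$ of convex functions on a disc. First, its partial derivatives are locally bounded and have locally bounded variation. Second, if $u$ is nonconstant, then on some smaller disc one partial derivative has constant sign and is bounded away from zero. Indeed, there is a point where both convex functions are differentiable and $\nabla u\neq0$. The gradient of a convex function is continuous on the set where it exists (Rockafellar, 1970, Theorem 25.5).

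LEMMA 2. *There is an integer $N^*$ such that, for every closed nowhere dense set $Z\subset\mathbf R$ and every $j\geq0$:*

*(a) if $\sigma$ is locally $W^{j,\infty}$ off $Z$, it is locally $W^{j+1,\infty}$ off at most $N^*$ points;*

*(b) if $\sigma$ is analytic off $Z$, it is analytic off at most $N^*$ points.*

*Proof.* Call a point *bad* if $\sigma$ has the desired regularity on no neighbourhood of it. By (ii), finitely many points cut $\mathbf R$ into open intervals, on each of which $\sigma$ is either a polynomial, or a polynomial on no subinterval. It suffices to bound the number of bad points in an interval $Y$ of the second kind.

The set of $g\in G^+$ with $gY\subset Y$ has interior points. Apply Lemma 1 there, and put $u_{k,x}(g)=h_k(g)(x)$. After shrinking $U$, each index $k\ge1$ is of one of two types:

- *fixed*: $h_k$ is constant;
- *moving*: for all $x$ but at most one, $u_{k,x}$ is nonconstant on every disc.

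Indeed, if $h_k$ is constant on some disc, we pass to that disc. If not, and some $u_{k,x}$ is constant on a disc, we pass to that disc. No second exceptional $x$ can then occur, since two values determine an affine map. These choices do not depend on $Z$ or $j$.

Let $m$ be the number of fixed indices, and suppose that $Y$ has more than $N$ bad points. Discarding at most $N-m$ exceptional points, we find a set $X$ of $m+1$ bad points. Choose a disc $U'$, with closure in $U$, such that for all $x\in X$ and all moving $k$:

- the values $gx$, and likewise $u_{k,x}(g)$, stay in a compact interval disjoint from $Z$ for $g\in U'$;
- some partial derivative $\partial u_{k,x}$ has constant sign and is bounded away from zero on $U'$.

These properties persist uniformly for $x$ near $X$.

The functions $g\mapsto\sigma(gx)$, $x\in X$, are linearly independent on $U'$. Suppose that a relation involves the point $x_1$, and apply to it the operator $\prod_{x\in X,\,x\ne x_1}(\partial_\lambda-x\partial_t)$ in the sense of distributions. This gives $\sigma^{(m)}=0$ on a subinterval of $Y$, which is excluded.

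So one of these functions, say that of $x_0$, is not in the span of the $m$ coefficients $c_k$ with $k$ fixed. There is then $\psi\in C_c^\infty(U')$, orthogonal to these $c_k$, such that $\mu(x)=\int\sigma(gx)\psi(g)\,dg$ is nonzero at $x_0$. Integrating (1) against $\psi$ gives
$$\mu\sigma=\text{const}+\sum_{k\text{ moving}}T_k\sigma,\qquad T_kf(x)=\int c_k\,\psi\, f(u_{k,x})\,dg.\tag{2}$$

In case (b), $\mu$ and the $T_k\sigma$ are analytic near $x_0$. So $x_0$ is not bad, a contradiction.

In case (a), the substitution $t\mapsto t-\lambda x$ shows that $\mu$ is $C^\infty$. Let $\alpha_k$ be the slope of $h_k$. For smooth $f$,
$$(T_kf)^{(j+1)}(x)=\int\frac{c_k\,\psi\,\alpha_k^{j+1}}{\partial u_{k,x}}\;\partial\big[f^{(j)}(u_{k,x})\big]\,dg.$$
The quotient has compact support, and its total variation is bounded uniformly for $x$ near $x_0$. Integration by parts bounds the integral by $C\sup|f^{(j)}|$, the supremum being over a compact interval disjoint from $Z$. Applying this to mollifications of $\sigma$, we find that $T_k\sigma$ is $W^{j+1,\infty}$ near $x_0$. By (2), so is $\sigma$, again a contradiction. ∎

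LEMMA 3. *Let $(e_\alpha)$ and $(f_\beta)$ be countable families in $\mathbf C[[x]]$, each linearly independent over $\mathbf C[x]$. For all but countably many $\lambda$, the products $e_\alpha(x)f_\beta(\lambda x)$ are linearly independent over $\mathbf C[x]$.*

*Proof.* Otherwise, some finite set of series $x^ae_\alpha(x)f_\beta(\lambda x)$ is dependent over $\mathbf C$ for infinitely many $\lambda$. The maximal minors of its coefficient matrix are polynomials in $\lambda$, so they vanish identically. This gives a nontrivial relation with coefficients in $\mathbf C[\lambda]$. Put $\lambda=y/x$ and multiply by a power of $x$. We obtain a nontrivial linear relation in $\mathbf C[[x,y]]$ among the products $x^ae_\alpha(x)\cdot y^bf_\beta(y)$. But these are products of two independent families in separate variables, so they are independent. ∎

A function or series is *holonomic* if it satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients.

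LEMMA 4. *The function $\sigma$ is analytic off a finite set, and is holonomic on each remaining interval.*

*Proof.* Start from $j=0$ and apply Lemma 2(a) repeatedly. The sets where $\sigma$ fails to be locally $W^{j,\infty}$ increase with $j$ and have at most $N^*$ points. Hence $\sigma$ is $C^\infty$ off a finite set $Z$.

Let $I$ be any bounded open interval disjoint from $Z$. Apply Lemma 1 in an open set where $gI\subset I$ and $gZ\cap Z=\emptyset$. There the $F_\varphi$ are $C^\infty$. Indeed, after a partition of unity one factor of $\sigma\sigma_g$ is smooth, and a change of variables puts the dependence on $g$ into that factor and $\varphi$. So the weights in (1) are smooth. Shrink $U$, and choose an open interval $I'\subset I$ such that all the $h_k(g)I'$ avoid $Z$.

Apply $(\partial_x-\lambda\partial_t)^i\partial_t^j$ to (1) on $I'\times U$. For each $g$, this expresses the $(n+1)^2$ functions
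$$\sigma^{(i)}(x)\,\sigma^{(j)}(gx),\qquad 0\le i,j\le n,$$
as combinations over $\mathbf R[x]$ of the $1+N(2n+1)$ functions $1$ and $\sigma^{(l)}(h_k(g)x)$, $l\le2n$. For large $n$, they are therefore dependent over $\mathbf R[x]$.

Take $x_0\in I'$ and $y_0=g_0x_0$ with $g_0\in U$. The map $x\mapsto y_0+\lambda(x-x_0)$ belongs to $U$ for an interval of values of $\lambda$. By Lemma 3, the Taylor series of $\sigma$ is holonomic at $x_0$ or at $y_0$. Either the first alternative holds for every $x_0\in I'$, or the second holds for an interval of values $y_0$. In both cases, the Taylor series is holonomic at every point of a subinterval of $I$.

At each such point, the Wronskian of the functions $x^a\sigma^{(i)}$, $0\le a,i\le n$, vanishes for some $n$. By Baire's theorem, one of these Wronskians vanishes on an interval. The corresponding functions are then linearly dependent on a smaller interval. Thus $\sigma$ is holonomic, and consequently analytic, on some subinterval of $I$.

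Since $I$ was arbitrary, $\sigma$ is analytic on a dense open set. By Lemma 2(b), it is analytic off a finite set. The differential equations extend to the remaining intervals by analyticity. ∎

Every network now has finitely many *breakpoints*, at which it is not analytic. They separate its *pieces*. On some subinterval, each piece is a linear combination of $1$ and of affine copies of pieces of $\sigma$.

LEMMA 5. *Each piece of $\sigma$ is a finite sum $\sum a_qe^{q}$, where $a_q\in\mathbf C$ and the $q$ are complex polynomials.*

*Proof.* We use the following facts of Picard–Vessiot theory over $\mathbf C(x)$ (van der Put & Singer, 2003, Chapters 1 and 2).

- The solution space $V(f)$ of the minimal equation of a holonomic germ $f$ is a representation of its Galois group, and is spanned by the orbit of $f$.
- The Galois group of a larger Picard–Vessiot field maps onto this group.
- A solution $y$ which spans an invariant line satisfies $y'/y\in\mathbf C(x)$.
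- Functions with rational logarithmic derivatives, no two of which have a rational ratio, are linearly independent over $\mathbf C(x)$.

*i. The representations are sums of lines.* For $f\neq0$, let $d(f)$ be the largest dimension of an irreducible subquotient of $V(f)$. Let $\ell(f)$ be the least length of a filtration of $V(f)$ with semisimple quotients. These numbers are unchanged by affine substitution and analytic continuation. Let $d$ and $\ell$ be their maxima over $1$ and the nonzero pieces of $\sigma$.

If $F$ is a nonzero piece of a network, then $V(F)$ is a subrepresentation of the sum of the solution spaces of its summands. Hence $d(F)\le d$ and $\ell(F)\le\ell$.

Take a nonzero piece $f$ of $\sigma$, and a point $x_0$ of its interval at which its minimal equation is nonsingular. The ring $R$ generated over $\mathbf C(x)$ by $V(f)$ and its derivatives has a countable basis of germs holomorphic at $x_0$. By Lemma 3, there is a dilation $g$ about $x_0$ for which $R$ and $R_g$ are linearly disjoint over $\mathbf C(x)$. The Galois group of the field they generate is then the product $\Gamma\times\Gamma'$ of the two Galois groups, and
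$$V(ff_g)\simeq V(f)\otimes V(f_g).$$

An outer tensor product of irreducible complex representations is irreducible, so $d(ff_g)\geq d(f)^2$.

Next, let $\mathcal A,\mathcal A'$ be the matrix algebras spanned by $\Gamma,\Gamma'$, with radicals $\mathcal J,\mathcal J'$. Then $\ell(f)$ is the least $n$ with $\mathcal J^n=0$. The ideal $\mathcal J\otimes\mathcal A'+\mathcal A\otimes\mathcal J'$ is nilpotent, and its power $2\ell(f)-2$ contains $\mathcal J^{\ell(f)-1}\otimes\mathcal J'^{\,\ell(f)-1}\ne0$. So $\ell(ff_g)\ge2\ell(f)-1$.

Near $x_0$, the function $ff_g$ is a piece of the network $\sigma\sigma_g$. Therefore $d^2\le d$ and $2\ell-1\le\ell$, which gives $d=\ell=1$. Each piece is thus a sum of *terms* $y$ with $y'/y$ rational. We group the terms so that no two have a rational ratio.

*ii. Each term has the form $Re^q$, with $R$ rational.* Let $\nu(y)$ count the finite poles of $y'/y$, omitting the simple poles with integer residue. This number is unchanged by rational factors and affine substitutions. Its maximum over the terms of all networks is therefore attained at a term $y$ of a piece $f$ of $\sigma$.

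Let $g$ be a dilation about a point of the interval of $f$ at which all the logarithmic derivatives of its terms are finite. For all but countably many ratios, Lemma 3 shows that the products of the terms of $f$ and $f_g$ are independent over $\mathbf C(x)$. So $yy_g$ is a term of $ff_g$. For all but finitely many ratios, the logarithmic derivatives of $y$ and $y_g$ have no common finite pole. Hence $2\nu(y)=\nu(yy_g)\le\nu(y)$. So $\nu$ vanishes on all terms, which gives the stated form.

*iii. The rational factors are constant.* Write a nonzero piece as $f=\sum R_qe^q$, with $q(0)=0$. For $s\in\mathbf C\cup\{\infty\}$, put $P_s(f)=\max_q(-\operatorname{ord}_sR_q)$. The coefficients of order $P_s(f)$ form a nonzero element of the group algebra of the additive group $x\mathbf C[x]$. That group is abelian and torsion-free, so its group algebra has no zero divisors. Hence $P_s(f^n)=nP_s(f)$.

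On the other hand, $P_s$ is bounded above on the pieces of all networks, since sums and affine substitutions do not raise the largest order of a pole. As $\sigma^n$ is a network for every $n$, we get $P_s(f)\le0$ for all $s$. Thus each $R_q$ is constant. ∎

We regard the *exponents* $q$ as polynomials modulo constants.

LEMMA 6. *There is $\omega\in\{1,i\}$ such that all exponents belong to $\omega(\mathbf Rx+\mathbf Rx^2)$.*

*Proof.* The set $Q$ of exponents of pieces of networks is a finite union of $G$-orbits. The tangent space to the orbit at $q$ is $T(q)=\mathbf Rq'+\mathbf Rxq'$, modulo constants. Its dimension is $\min(\deg q,2)$, a constant having degree $0$. Let $\delta$ be the largest of these dimensions.

Let $q_1,q_2$ be exponents of pieces $f_1,f_2$. The intervals of $f_1\circ g_1$ and $f_2\circ g_2$ overlap for a nonempty open set of pairs $(g_1,g_2)$. Comparison of leading coefficients shows that the sums of exponents in their product are all distinct, unless $\lambda_2/\lambda_1$ lies in a finite set. So the polynomial map
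$$(g_1,g_2)\mapsto q_1\circ g_1+q_2\circ g_2$$
sends a nonempty open set into $Q$. Its rank is at most $\delta$ there, and hence everywhere. At the identity, this gives $\dim(T(q_1)+T(q_2))\le\delta$.

It follows that one space $T=T(q_1)$, of dimension $\delta$, contains every $T(q)$ with $q\in Q$. Since $T(q\circ g)=T(q)\circ g$, this space is $G$-invariant. It is therefore spanned by monomials and stable under differentiation. Thus $T$ is $0$, or $\mathbf Rax$, or $\mathbf Rax+\mathbf Rax^2$, for some complex $a\neq0$.

For $q\in Q$ we have $xq'\in T$, and so $q\in T$. Finally, $\sigma$ is real, so $Q$ is stable under conjugation. Hence $a$ is real or purely imaginary. ∎

*Proof of Theorem 1.* In Cases 2 and 3 below, we attach to each network finitely many *marks*. A mark has a position $z$ and a scale $s>0$. Its coefficient depends linearly on the network. Substitution by $g$ changes the position and scale into $g^{-1}z$ and $|\lambda|s$.

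Let $K$ be a countable subfield of $\mathbf R$ which contains the positions and scales of the marks of $\sigma$. Call two marks *related* if
$$s'/s\in K\qquad\text{and}\qquad s(z-z')\in K.$$
This is a $G$-invariant equivalence relation, and all the marks of one neuron $\sigma_h$ are related. Keeping only the neurons whose marks lie in a given class, we obtain:

(∗) *Given a network and a class, there is a network whose marks are exactly the marks of the first in that class, with the same coefficients.*

**Case 1: all pieces are constant.** Some polynomial in $\sigma$ is a nonconstant characteristic function $e$. Then $e_1(x)=(e(x)-e(x+1))^2$ is a nonzero characteristic function with compact support. Take an interval $[a,b]$, $a<b$, on which $e_1=1$. On the support of $e_1$, suitably magnified copies of $e$ or $1-e$ agree with $H(x-a)$ and $H(b-x)$. Multiplying the three functions gives $\mathbf 1_{[a,b]}$. Hence $\mathcal N(\chi)\subset\mathcal N(\sigma)\subset\mathcal N(H)$. The first space has codimension one in the last, so $\mathcal N(\sigma)$ is one of the two.

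**Case 2: $\sigma$ has no breakpoint.** If $\omega=1$, distinct terms have distinct orders of growth at $+\infty$, and also at $-\infty$. The growth condition then leaves only a constant and Gaussians. If $\omega=i$ and no exponent is quadratic, $\sigma$ is a trigonometric sum. The span of its translates contains a nonconstant cosine, so $\mathcal N(\sigma)=\mathcal N(\cos)$.

We may therefore assume that there is a quadratic exponent. A term $c\,e^{\omega A(x-z)^2}$, $A\ne0$, defines a mark $(z,A)$, with position $z$, scale $\sqrt{|A|}$ and coefficient $c$. Let $(z_m,A_m)$ be the marks of $\sigma$, and $c_m$ their coefficients.

Choose $j$ with $|A_j|$ maximal, $k$ with $|A_k|$ minimal, and $\lambda>0$ transcendental over $K$. For any $t$, the pair $(j,k)$ contributes to $\sigma\sigma_g$ the mark
$$A=A_j+\lambda^2A_k,\qquad z=\frac{A_jz_j+\lambda A_k(z_k-t)}{A},$$
with coefficient
$$c_jc_k\exp\big(\omega A_jA_k(\lambda z_j+t-z_k)^2/A\big).\tag{3}$$

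Every contribution $(z',A')$ has $A'$ of the form $A_m$, $\lambda^2A_n$ or $A_m+\lambda^2A_n$. If it is related to $(z,A)$, then $A'/A\in K$. It must then come from a pair with $(A_m,A_n)=\kappa(A_j,A_k)$, and our choice of $j$ and $k$ forces $\kappa=\pm1$. Furthermore,
$$A(z-z')^2=\frac{\big(A_j(z_j-z_m)+\lambda A_k(z_k-z_n)\big)^2}{A_j+\lambda^2A_k}$$
belongs to $K$, so it is constant as a rational function of $\lambda$. The denominator has simple roots and the numerator is a square. Hence the numerator vanishes: $z_m=z_j$ and $z_n=z_k$.

If $\omega=1$, all the $A_m$ are negative, so $\kappa=1$. By (∗), some network is a constant plus a single Gaussian. Thus $\mathcal N(\sigma)=\mathcal N(\gamma)$.

If $\omega=i$, then (∗) gives a network whose only marks are $(z,A)$ and $(z,-A)$, with coefficients (3) and its conjugate. Let $\Lambda(F)$ be the sum of the coefficients of those marks $(z',A')$ of $F$ for which $A'>0$. This functional is real-linear and $G$-invariant, so it maps $\mathcal N(\sigma)$ into $\mathbf R\Lambda(\sigma)$. But the argument of (3) varies continuously and nontrivially with $t$. This is a contradiction.

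**Case 3: $\sigma$ has a breakpoint and a nonconstant piece.** We may assume that $0$ is a breakpoint. The *jump* $J_zF$ of a network $F$ is the entire function obtained by subtracting its piece on the left of $z$ from its piece on the right. If $f$ is a piece of $\sigma$ on the open interval $I$, and $t\in I$, then
$$J_0(F\sigma_g)=(J_0F)\,f_g.\tag{4}$$

*i. No exponent is quadratic.* If $\omega A(x-\zeta)^2$ is a quadratic exponent of some $J_zF$, the affine invariant $A(z-\zeta)^2$ belongs to a finite set determined by the jumps of $\sigma$.

Suppose that a piece $f$ has a quadratic exponent $q$, and let $q_1$ be an exponent of $J_0\sigma\neq0$. Fix $\lambda$ outside a finite set, so that no sums of exponents coincide and $q_1+q\circ g$ is quadratic. By (4), this is an exponent of $J_0(\sigma\sigma_g)$ for every $t\in I$. Its leading coefficient is independent of $t$, while its centre $\zeta$ is a nonconstant affine function of $t$. So $A\zeta^2$ takes infinitely many values, a contradiction.

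*ii. The marks determine the network.* All exponents now have the form $\omega\alpha x$. We call the real number $\alpha$ a *frequency*. A term $c\,e^{\omega\alpha(x-z)}$ of $J_zF$, with $\alpha\ne0$, defines a mark $(z,\alpha)$, with position $z$, scale $|\alpha|$ and coefficient $c$. Then $F_g$ has the mark $(g^{-1}z,\lambda\alpha)$, with coefficient $c\operatorname{sgn}\lambda$.

The group $G$ acts simply transitively on the possible marks. Their finite complex combinations therefore form a free module $\mathcal M$ of rank one over the group algebra $\mathbf C[G]$. Let $\mathcal N_{\mathbf C}$ be the complexification of $\mathcal N(\sigma)$. We show that the map $\mathcal N_{\mathbf C}/\mathbf C\to\mathcal M$ which records the marks is onto.

Let $f$ be a nonconstant piece of $\sigma$, on $I$. There is a network $F$ with $J_0F$ nonconstant: by (4), either $\sigma$ or $\sigma\sigma_g$ with $t\in I$ will do. Fix it, and enlarge $K$ to contain all breakpoints and frequencies of $\sigma$ and $F$. Let $\alpha$ be a frequency of $J_0F$ of maximal modulus, and $\beta$ a nonzero frequency of $f$ of minimal modulus. Take $\lambda>0$ transcendental over $K$, and $t\in I\setminus K(\lambda)$.

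The marks of $F\sigma_g$ have positions in $K$ or in $(K-t)/\lambda$. If a mark at $z$ is related to $(0,\alpha+\lambda\beta)$, then $(\alpha+\lambda\beta)z\in K$, which forces $z=0$. By (4), its frequency is $\alpha'+\lambda\beta'$, where $\alpha'$ and $\beta'$ are frequencies of $J_0F$ and $f$. Relatedness gives $(\alpha',\beta')=\kappa(\alpha,\beta)$ with $\kappa\ne0$, so $\kappa=\pm1$.

The coefficients of these two marks are $ce^{\omega\beta t}$ and $c'e^{-\omega\beta t}$, where $c\ne0$ and $c'$ do not depend on $t$. Apply (∗) and combine two suitable values of $t$. This gives an element of $\mathcal N_{\mathbf C}$ with exactly one mark, and surjectivity follows.

We now have two surjections of modules,
$$\mathbf C[G]\longrightarrow\mathcal N_{\mathbf C}/\mathbf C\longrightarrow\mathcal M\simeq\mathbf C[G],$$
the first sending $g$ to $\sigma_g$. Kaplansky's theorem states that $ab=1$ implies $ba=1$ in the complex group algebra of any group (see Montgomery, 1969). Hence the composite is injective, and so is the second map. That is:

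(∗∗) *An element of $\mathcal N_{\mathbf C}$ without marks is constant.*

Consequently, if $u$ has a single mark, every element of $\mathcal N_{\mathbf C}$ is a constant plus a combination of affine copies of $u$, with one copy for each of its marks.

*iii. The value $\omega=i$ is impossible.* Let $u$ have the single mark $(0,1)$, with coefficient $1$. Let $m_\pm$ be the coefficient of $e^{ix}$ in its piece at $\pm\infty$. Summing the jumps gives $m_+-m_-=1$. The function $\overline{u(x)}+u(-x)$ has no mark, so it is constant, and $\overline{m_-}+m_+=0$. Thus $m_+$ and $m_-$ are distinct and nonzero.

Let $L$ be the field generated by the frequencies of the pieces of $u$. Take $\lambda>0$ transcendental over $L$, and put $F(x)=u(x)u(\lambda x)$. The coefficient of $e^{i(1+\lambda)x}$ in $F$ at $\pm\infty$ is $m_\pm^2$.

We compute it again by expanding $F$ in copies $u(\alpha(x-z))$. The jumps of $u$ have only the frequencies $0$ and $1$. So each $\alpha$ has one of the forms
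$$1+\lambda\beta,\qquad \lambda\beta,\qquad \beta+\lambda,\qquad \beta,\qquad\text{with }\beta\in L.$$
A copy can contain the frequency $1+\lambda$ only if $\alpha\in(1+\lambda)L$, which forces $\alpha=1+\lambda$. Such a copy has coefficients $e^{-i(1+\lambda)z}m_\pm$ at $\pm\infty$. Hence $m_\pm^2=Wm_\pm$, with the same number $W$ for both signs. This gives $m_+=m_-$, a contradiction.

*iv. The value $\omega=1$ gives $\mathcal N(E)$.* Taking a real part, we find a real network $u$ with the single mark $(0,-1)$ and coefficient $-1$. Then $\mathcal N(\sigma)=\mathcal N(u)$. All the jumps of $u-E$ are constants, so $u-E$ is a step function plus a sum of real exponentials on $\mathbf R$. By the growth condition, it is a step function.

Let $L$ now be the field generated by the breakpoints of $u$, and take $\lambda>0$ transcendental over $L$. The product $u(x)u(\lambda x)$ has exactly one mark of frequency $-1-\lambda$, at position $0$. Its other marks have frequency $-1$ or $-\lambda$. Its expansion therefore consists of a constant, a nonzero multiple of $u((1+\lambda)x)$, and multiples of copies $u(x-z)$ and $u(\lambda(x-z))$, with $z\in L\cup L/\lambda$.

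The breakpoints of these last copies, and those of the product, lie in $L+L/\lambda$. So the breakpoints of $u((1+\lambda)x)$ do too. But $z/(1+\lambda)\notin L+L/\lambda$ for nonzero $z\in L$. Hence $0$ is the only breakpoint of $u$.

After subtracting a constant, we have $u(x)=(m-e^{-x})H(x)$ for some real $m$. Then
$$u(x)^2-2m\,u(x)+u(2x)=(m-m^2)H(x),$$
so (∗∗) gives $m=0$ or $m=1$. If $m=0$, then $u(x)u(1-x)=e^{-1}\mathbf 1_{[0,1]}(x)$, which contradicts (∗∗). Therefore $u=E$. ∎

*Proof of Theorem 2.* A monotone function in $\mathcal N(\chi)$, $\mathcal N(\cos)$ or $\mathcal N(\gamma)$ is constant, and neither $H$ nor $E$ is $C^1$. This proves (a). If $\sigma$ is bell-shaped, every network has equal limits at $\pm\infty$. This excludes $H$, $E$ and the cosine, and proves (b).

In case (c), we have $\mathcal N(\sigma)=\mathcal N(\gamma)$. Both functions are even and vanish at infinity, so
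$$\sigma=\sum_j a_j\gamma_{g_j},\qquad \gamma=\sum_l b_l\,\sigma_{h_l},$$
with nonzero coefficients, distinct $g_j\in G^+$ and distinct $h_l\in G^+$. Thus $\gamma=\sum a_jb_l\,\gamma_{g_jh_l}$.

The functions $\gamma_g$, $g\in G^+$, are linearly independent. The lexicographic order on $(\lambda,t)$ is invariant under left and right multiplication in $G^+$. So the largest and the smallest of the products $g_jh_l$ each occur only once, and both must be the identity. Hence there is only one $g_j$. Evenness places its centre at $0$. ∎

*Proof of Theorem 3.* A nonconstant trigonometric sum generates the algebra of all real trigonometric sums on $\mathbf R^p$.

Conversely, suppose that the networks form an algebra. Restrict the formula for a product of two neurons in $x_1$ to almost any line parallel to the first axis. This shows that $\mathcal N(\sigma)$ is an algebra. If it is not $\mathcal N(\cos)$, then by Theorem 1 it contains a nonzero integrable function $f$, namely $\chi$, $\gamma$ or $E(x)E(1-x)$. So $f(x_1)\cdots f(x_p)$ is a network whose Fourier transform is continuous and not identically zero. This is impossible, since the Fourier transform of a network is supported on finitely many lines. ∎

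*Proof of Theorem 4.* Only the necessity requires proof. We first show that, if the $F_j$ are integrable radial functions and the centres $a_j$ are distinct, then $\sum F_j(x-a_j)=0$ forces every $F_j$ to vanish.

Take Fourier transforms, and restrict them to the circle of radius $r>0$ in a plane on which the $a_j$ have distinct projections $v_j\in\mathbf C$. We get
$$\sum_j\widehat F_j(r)\exp\big(-ir(\overline{v_j}\,w+v_j/w)/2\big)=0\qquad\text{for }|w|=1,$$
and hence for all $w\neq0$. These exponentials have rational logarithmic derivatives in $w$, and no two have a rational ratio. They are therefore independent, and $\widehat F_j(r)=0$ for all $j$ and $r$.

Now write the product of two neurons centred on the first axis as $\sum F_j(x-a_j)$, grouping neurons by their centres and omitting zero groups. The product is invariant under rotations about the axis. By the uniqueness just proved, these rotations permute the $a_j$. Since $p\ge3$, all the $a_j$ lie on the axis.

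Both sides are continuous at all but countably many points of the axis, so the identity can be restricted to it. Hence $\mathcal N(b)$ is an algebra. By Theorem 2, $b$ is a Gaussian or a step function.

If $b$ were a step function, each network would be a combination of characteristic functions of balls. Its discontinuity across any sphere would have constant size almost everywhere on that sphere. Let $\rho$ be the radius of the support of $b$, and take $|a|=\rho$. The discontinuity of $b(|x|)\,b(|x-a|)$ across $|x|=\rho$ is nonzero near $a$ and zero near $-a$. So $b$ is a Gaussian. ∎
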